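# GENERIC LOWER SEMICONTINUITY OF EFFICIENT POINT MULTIFUNCTIONS AND THE LOCAL CONTAINMENT PROPERTY IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Hausdorff continuous multifunctions with nonempty closed values, acting from a compact space to a separable Banach space ordered by an arbitrary pointed closed convex cone. For a typical one, in the sense of Baire category, the efficient point multifunction is lower semicontinuous at *every* parameter, and the strictly efficient points are dense in every efficient set. If the cone has interior points, the local containment and K-local domination properties of Chuong, Yao and Yen typically hold uniformly around any prescribed parameter. For such cones, Bednarczuk's containment property is typical when the values are bounded. In dimension at least two, it typically fails within an open family of multifunctions with an unbounded value.

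**Key words:** *efficient point multifunction, lower semicontinuity, (local) containment property, (K-local) domination property, strictly efficient point, Baire category*

**Mathematics Subject Classification:** *49K40, 54E52, 90C29, 90C31*

## 1 Introduction

We ask how often the known sufficient conditions for stability in parametric vector optimization are fulfilled. Let us fix the setting.

Throughout, $Y\ne\{0\}$ is a real separable Banach space with closed unit ball $B$, $K\subset Y$ is a pointed closed convex cone, and $P$ is a nonempty compact topological space. A multifunction $F:P\rightrightarrows Y$ gives rise to the problems
$$\min\nolimits_K\{y \mid y\in F(p)\},\qquad p\in P. \tag{1.1}$$

**Definition 1.1.** A point $y$ of a set $A\subset Y$ is *efficient*, $y\in E(A|K)$, if $A\cap(y-K)=\{y\}$. It is *strictly efficient* [2], $y\in E_1(A|K)$, if every sequence $(a_n)$ in $A$ with $d(a_n,y-K)\to0$ converges to $y$. The *efficient point multifunction* of (1.1) is $\mathcal F(p)=E(F(p)|K)$.

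**Definition 1.2.** Let $\mathcal C$ be the family of nonempty closed subsets of $Y$, with the Hausdorff distance $h\in[0,\infty]$. Let $\mathcal M$ be the space of continuous maps $F:P\to\mathcal C$, and put $h_\infty(F,G)=\sup_ph(F(p),G(p))$. The metric $\min\{1,h_\infty\}$ on $\mathcal M$ is complete. A property is *typical* if it holds on a dense $G_\delta$ subset of $\mathcal M$.

Bednarczuk [1, 2] derived the lower semicontinuity of $\mathcal F$ at $p_0$ from a uniform containment property. She also derived it from a uniform domination property combined with the condition
$$\mathcal F(p_0)\subset \operatorname{cl}E_1(F(p_0)|K). \tag{1.2}$$
Chuong, Yao and Yen [3] replaced containment and domination by local versions, and showed by examples that these are weaker. None of these hypotheses is automatic. Daniilidis, De Bernardi and Miglierina [6] showed that (1.2) can fail even for a closed convex subset of $\ell_2$.

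Generic stability has been studied for problems with finitely many objectives on compact sets, usually through Fort's theorem [10]; see [14, 15]. Without compactness, the variational principles of [9] and the genericity results of [13] concern a well-posed solution of a single problem. We know of no earlier generic result that controls the whole efficient set of a noncompact problem at all parameters at once.

Our aim is to decide whether the hypotheses of [3] are typical, and whether their localization gains anything in the sense of category. After the preliminaries of Sect. 2, we prove the following.

- For every cone $K$ as above, a typical $F$ satisfies (1.2) at all $p_0\in P$, and $\mathcal F$ is lower semicontinuous on all of $P$ (Sect. 3).
- If $K-K$ is dense in $Y$, all bounded values of a typical $F$ have the domination property (Sect. 4).
- If $\operatorname{int}K\neq\emptyset$, both local properties of [3] typically hold uniformly around a given $p_0$. The same is true of the global containment property when $F(p_0)$ is bounded. If also $\dim Y\ge2$, the global property typically fails on a nonempty open subset of $\mathcal M$ (Sect. 5).

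The proofs use the separability of $Y$ and the compactness of $P$. We make no claim about what is typical among convex-valued multifunctions.

## 2 Preliminaries

We write $x\le y$ for $y-x\in K$, and $t^+=\max\{t,0\}$. The dual cone is $K^*$, and "lsc" means lower semicontinuous. The sets $A\cap(y-K)$ are the *sections* of $A$. In the next definition, $V,V_0,W$ denote neighborhoods of $0$, and $U$ denotes a neighborhood of $p_0$.

**Definition 2.1** (see [1, 3]). (i) A set $A$ has the *domination property* (DP) if $A\subset E(A|K)+K$. It has the *containment property* (CP) if every $W$ admits a $V$ with $[A\setminus(E(A|K)+W)]+V\subset E(A|K)+K$.

(ii) (CP) holds for $F$ *uniformly around* $p_0$ if every $W$ admits $V$ and $U$ with
$$[F(p)\setminus(\mathcal F(p)+W)]+V\subset\mathcal F(p)+K\quad\forall p\in U.$$

(iii) The *local containment property* (locCP) holds uniformly around $p_0$ if every $y_0\in\mathcal F(p_0)$ admits a $V_0$ such that (ii) is true with $F(p)\cap(y_0+V_0)$ in place of $F(p)$ on the left.

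(iv) The *K-local domination property* (K-locDP) holds uniformly around $p_0$ if every $y_0\in\mathcal F(p_0)$ admits $V_0$ and $U$ with $F(p)\cap(y_0+V_0-K)\subset\mathcal F(p)+K$ for all $p\in U$.

The members of $\mathcal M$ meet the continuity assumptions of [3], so the following result applies to them.

**Theorem 2.2** (see [3, Theorems 3.2 and 4.9]). *For $F\in\mathcal M$, each of the following conditions implies that $\mathcal F$ is lsc at $p_0$:*

(a) $\operatorname{int}K\ne\emptyset$ *and* (locCP) *holds uniformly around $p_0$;*

(b) (1.2) *is satisfied and* (K-locDP) *holds uniformly around $p_0$.*

We shall use four elementary facts.

1. A nonempty compact set has an efficient point. An efficient point $z$ of a closed set $A$ is strictly efficient if every sequence in $A$ with $d(a_n,z-K)\to0$ has a cluster point.
2. For $F\in\mathcal M$, $P'\subset P$ and $\sigma>0$, there are finitely many $p_i\in P'$ with $\min_ih(F(p),F(p_i))<\sigma$ for all $p\in P'$. We call them a *$\sigma$-net* of $P'$.
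3. If $T:Y\to Y$ is Lipschitz and $F\in\mathcal M$, then $\operatorname{cl}T(F(\cdot))\in\mathcal M$.
4. A property is typical if every $F$ can be approximated by multifunctions $G$ such that all $H$ near $G$ have the property. A countable conjunction of typical properties is typical.

The first lemma moves all values into a union of short segments. Reductions to one-dimensional skeletons are familiar in hyperspace theory; cf. [5].

**Lemma 2.3.** *Let $F\in\mathcal M$ and $\eta>0$, and let $D\subset Y$ meet every open ball of radius $\eta$. There are $G\in\mathcal M$ and functions $\lambda_1,\dots,\lambda_r:P\to[0,1]$ such that $h_\infty(F,G)\le9\eta$ and*
$$G(p)\subset\operatorname{cl}\{u+\lambda_i(p)(v-u)\mid i\le r,\ u,v\in D,\ \|u-v\|\le6\eta\}\quad\forall p\in P.$$

*Proof.* Take an $\eta$-net $p_1,\dots,p_r$ of $P$ and put
$$D_i=\{u\in D\mid d(u,F(p_i))<\eta\},\qquad \lambda_i(p)=\min\{1,(2-h(F(p),F(p_i))/\eta)^+\},$$
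$$G_0(p)=\{u+\lambda_i(p)(v-u)\mid\lambda_i(p)>0,\ u\in D_i,\ v\in D,\ \|u-v\|\le6\eta\}.$$
If $\lambda_i(p)>0$, then $D_i\subset G_0(p)$ and $h(D_i,F(p))<3\eta$. For every $p$, some $j$ satisfies $\lambda_j(p)=1$ and $h(D_j,F(p))<2\eta$. Hence $h(G_0(p),F(p))\le9\eta$.

Let $\tau=h(F(p),F(p'))\le\eta$. A point $u+\lambda_i(p)(v-u)$ of $G_0(p)$ is within $6\tau$ of $x'=u+\lambda_i(p')(v-u)$. If $\lambda_i(p')>0$, then $x'\in G_0(p')$. Otherwise $x'=u$. In that case choose $j$ as above for $p'$. Since $h(D_i,D_j)<6\eta$, some $u'\in D_j$ satisfies $\|u-u'\|\le6\eta$, so again $x'=u'+\lambda_j(p')(u-u')\in G_0(p')$. Thus $G(p)=\operatorname{cl}G_0(p)$ is continuous in $p$. □

**Lemma 2.4.** *Let $(g_k)$ be a weak\* null sequence of norm-one functionals, $(a_n)$ a sequence in $Y$, and $\eta>0$. There are indices $k_1<k_2<\cdots$ and points $z_n\in a_n+\frac\eta2B$ with*
$$g_{k_n}(z_n)\ge\eta/3,\qquad |g_{k_n}(z_m)|\le\eta/1000\quad(m<n).$$

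*Proof.* Choose $k_n>k_{n-1}$ with $|g_{k_n}|\le\eta/1000$ on $\{a_n,z_1,\dots,z_{n-1}\}$. Put $z_n=a_n+\frac\eta2w_n$, where $w_n\in B$ and $g_{k_n}(w_n)\ge3/4$. □

**Proposition 2.5.** *Let $(g_k)$ be as in Lemma 2.4. For a typical $F$, every $\varepsilon>0$ admits a $\gamma>0$ such that each of the sets*
$$\{y\in F(p)\mid g_k(y)\le\gamma\ \ \forall k\ge k_0\}\qquad(p\in P,\ k_0\in\mathbb N)$$
*is covered by finitely many balls of radius $\varepsilon$.*

*Proof.* It suffices to treat one $\varepsilon$. Fix $F$ and $0<\eta<\varepsilon/7$. Apply Lemma 2.4 to a dense sequence in $Y$, and then Lemma 2.3 to $D=\{z_n\}$. This gives a multifunction $G$.

Consider $x=(1-t)z_m+tz_n$, where $m\le n$, $\|z_m-z_n\|\le6\eta$ and $t\in[0,1]$. If $m=n$ or $t\le1/36$, then $g_{k_m}(x)\ge\eta/6$. Otherwise $g_{k_n}(x)\ge\eta/108-\eta/1000$. So, with $\gamma=\eta/400$, we have $g_k(x)>2\gamma$ for some $k\ge m$.

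Let $h_\infty(H,G)<\gamma$, and let $y\in H(p)$ satisfy $g_k(y)\le\gamma$ for all $k\ge k_0$. Then $y$ is within $\gamma$ of such a point $x$, which forces $m<k_0$. Since $\|y-z_m\|\le7\eta$, the multifunction $H$ has the required property. □

Whenever $\operatorname{int}K\ne\emptyset$, we fix $e$ with $e+B\subset K$, so that $\|e\|\ge1$. We then use the scalarizing function of [11] and its infimum over a set:
$$\varphi(x)=\min\{t\mid x\le te\},\qquad m_A(y)=\inf_{a\in A}\varphi(a-y).$$
The function $\varphi$ is sublinear, nondecreasing and 1-Lipschitz, with $\varphi(x+te)=\varphi(x)+t$. Also $\{\varphi\le0\}=-K$ and $\{\varphi<0\}=-\operatorname{int}K$. Consequently,
$$m_A(y)\le m_A(z)+\varphi(z-y),\qquad m_A\le m_{A'}+h(A,A') \tag{2.1}$$
whenever $h(A,A')<\infty$. Moreover, $\{m_A<0\}=A+\operatorname{int}K$, and $m_A=0$ on $E(A|K)$.

Call a nonempty set $A$ *proper* if $A+K\ne Y$. Then $m_A$ is finite. If $A$ is not proper, then $m_A\equiv-\infty$ and $E(A|K)=\emptyset$. A set at finite Hausdorff distance from a proper set is proper.

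## 3 Strict Efficiency and the Lower Semicontinuity

The main theorem needs no further assumption on the cone and no boundedness of the values.

**Theorem 3.1.** *A typical $F\in\mathcal M$ has the following properties at every $p_0\in P$:*

(i) $\mathcal F$ *is lsc at* $p_0$;

(ii) $\mathcal F(p_0)\subset\operatorname{cl}E_1(F(p_0)|K)$;

(iii) $\mathcal F(p_0)\ne\emptyset$, *unless* $\operatorname{int}K\ne\emptyset$ *and* $F(p_0)+K=Y$.

*Proof when $\operatorname{int}K=\emptyset$.* We distinguish two cases.

*Case 1: $K-K$ is dense in $Y$.* Let $(x_i)$ be dense in $K$. Within distance $1/k$ of $x_1+\dots+x_k$ there is a point outside $K$. Separating it from $K$ gives $g_k\in K^*$ with $\|g_k\|=1$ and $0\le g_k(x_i)\le1/k$ for $i\le k$. Hence $(g_k)$ is weak\* null.

Let $F$ satisfy the conclusion of Proposition 2.5. Suppose that $a_n\in F(p)$ and $d(a_n,y-K)\to0$. We have $g_k(a_n)\le g_k(y)+d(a_n,y-K)$, which is below any given $\gamma>0$ for all large $k$ and $n$. Therefore $\{a_n\}$ is totally bounded.

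It follows that all sections of $F(p)$ are compact, so (DP) holds for every value. It also follows that $\mathcal F(p)=E_1(F(p)|K)$. Theorem 2.2(b) completes this case.

*Case 2: some norm-one functional $g$ vanishes on $K$.* Fix $c\in Y$ and $\rho>0$. We claim that the following property is typical:

(∗) whenever $F(p)$ meets $c+\rho B$, there is an open interval $J$ with $\emptyset\ne F(p)\cap g^{-1}(J)\subset c+4\rho B$.

Given $F$ and $0<\eta<\rho/3$, apply Lemma 2.3 with $D=g^{-1}(\eta\mathbb Z)$. Then $g(G(p))$ is contained in
$$Z_p=\eta\mathbb Z+\{j\eta\lambda_i(p)\mid i\le r,\ j\in\mathbb Z,\ |j|\le6\}.$$
This closed $\eta$-periodic set has at most $13r$ points per period. Choose $u_0\in2B$ with $g(u_0)=1$, and put
$$\kappa(x)=\min\{1,(3-\|x-c\|/\rho)^+\},\qquad G'(p)=\operatorname{cl}\{x+t\kappa(x)u_0\mid x\in G(p),\ 0\le t\le\eta\}.$$
Then $G'\in\mathcal M$ and $h_\infty(F,G')\le11\eta$.

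Let $\delta=\eta/(100r)$ and $h_\infty(H,G')<\delta$. Suppose that $H(p)$ meets $c+\rho B$. Then some $x\in G(p)$ lies in $c+2\rho B$, so $x+[0,\eta]u_0\subset G'(p)$. This segment contains a point $x'$ with $d(g(x'),Z_p)\ge\eta/(26r)>2\delta$.

Put $J=(g(x')-\delta,g(x')+\delta)$. The set $H(p)\cap g^{-1}(J)$ is nonempty. Each of its points $a$ is within $\delta$ of some $x''+t\kappa(x'')u_0$ with $x''\in G(p)$ and $t\in[0,\eta]$. The value of $g$ at the latter point is not in $Z_p$, so $\kappa(x'')>0$. Hence $\|a-c\|\le3\rho+2\eta+\delta\le4\rho$, which proves the claim.

A typical $F$ satisfies (∗) for all rational $\rho>0$ and all $c$ in a countable dense set. Let $A=F(p)$, and let $O_n$ be the union of those sets $A\cap g^{-1}(J)$, with $J$ an open interval, whose diameter is less than $1/n$. Each $O_n$ is open and dense in $A$, so $\bigcap_nO_n$ is dense in $A$.

If $z\in\bigcap_nO_n$, $a_k\in A$ and $d(a_k,z-K)\to0$, then $g(a_k)\to g(z)$, and hence $a_k\to z$. Thus $E_1(F(p)|K)$ is dense in $F(p)$ for every $p$. Since $F$ is lsc, (i)–(iii) follow. □

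For the remaining case assume $\operatorname{int}K\ne\emptyset$. We need three lemmas. The first two adapt the bump argument of perturbed minimization [7]; for parametric scalar principles, see [8].

Call $\psi:Y\to\mathbb R$ *admissible* if it is 2-Lipschitz, $\psi-\varphi$ is bounded, and $\psi(x+te)=\psi(x)+t$. A *$\sigma$-minimizer* of $\psi$ on $A$ is a point $b\in A$ with $\psi(b)\le\inf_A\psi+\sigma$. For a given $\sigma>0$ and a finite set $Q$, put
$$\theta_Q(x)=\min\{1,(2-d(x,Q)/\sigma)^+\},\qquad\theta_\emptyset=0.$$

**Lemma 3.2.** *Let $F\in\mathcal M$ and $\sigma>0$, and let $\Psi$ be a finite family of admissible functions. There is a finite set $Q$ such that the map $Tx=x-20\sigma\theta_Q(x)e$ has the following property. If $F(p)$ is proper, $h(A,T(F(p)))<\sigma$ and $\psi\in\Psi$, then every $10\sigma$-minimizer of $\psi$ on $A$ lies in $Q+23\sigma\|e\|B$.*

*Proof.* Take a $\sigma$-net $(p_i)$ of $\{p\mid F(p)\text{ is proper}\}$. Let $Q$ consist of one $\sigma$-minimizer of each $\psi\in\Psi$ on each $F(p_i)$.

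Put $\mu=\inf_{F(p)}\psi$. Some $x\in F(p)$ satisfies $d(x,Q)<\sigma$ and $\psi(x)\le\mu+5\sigma$. Then $\psi(Tx)\le\mu-15\sigma$, so $\inf_A\psi\le\mu-13\sigma$.

Let $b$ be a $10\sigma$-minimizer on $A$, and choose $x'\in F(p)$ with $\|b-Tx'\|<\sigma$. Then $\psi(Tx')\le\mu-\sigma$. Therefore $Tx'\ne x'$, that is, $d(x',Q)<2\sigma$. Hence $d(b,Q)\le3\sigma+20\sigma\|e\|$. □

**Lemma 3.3.** (a) *Let $X\subset Y$, and suppose that the family $\{\varphi(\cdot-x)\mid x\in X\}$ is totally bounded for the uniform distance. For a typical $F$, every minimizing sequence of any of these functions on any proper $F(p)$ has a cluster point.*

(b) *For a typical $F$, every proper value satisfies*
$$F(p)+\operatorname{int}K\subset E_1(F(p)|K)+K. \tag{3.1}$$

*Proof.* (a) Apply Lemma 3.2 to a finite $\sigma$-dense subfamily $\Psi$, with $\sigma$ arbitrarily small. A $\sigma$-minimizer of a member of the family is a $3\sigma$-minimizer of a member of $\Psi$. So for each $\varepsilon>0$ it is typical that, for some $\sigma>0$, all the $\sigma$-minimizers in question are covered by finitely many $\varepsilon$-balls. Now let $\varepsilon=1,\frac12,\frac13,\dots$

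(b) Apply (a) to each singleton of a countable dense set $Y_0\subset Y$. Let $A=F(p)$ be proper and $y\in A+\operatorname{int}K$. The open set $(A+\operatorname{int}K)\cap(y-\operatorname{int}K)$ is nonempty, so it contains some $x\in Y_0$. The minimizers of $\varphi(\cdot-x)$ on $A$ form a nonempty compact subset of $x-K$. Let $z$ be an efficient point of this subset. Then $z\le y$, and $z\in E(A|K)$ because $\varphi$ is nondecreasing. Every sequence in $A$ with $d(a_n,z-K)\to0$ is minimizing, so $z\in E_1(A|K)$. □

The last lemma handles the parameters at which efficient points are about to become dominated. It concerns a sup-inf problem; for generic results on a single such problem, see [12].

Let $|x|=d(x,\mathbb Re)$. For fixed $c\in Y$ and $\rho>0$, put
$$\chi(b)=(3\rho-|b-c|)^+,\qquad\psi_y(b)=\varphi(b-y)+\chi(b),\qquad\nu_A(y)=\inf_A\psi_y.$$
The functions $\psi_y$ are admissible. For proper sets we have $\nu_A(y-te)=\nu_A(y)+t$ and
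$$\nu_A(y)\le\nu_A(z)+\varphi(z-y),\qquad|\nu_A(y)-\nu_{A'}(y')|\le2h(A,A')+\|y-y'\|. \tag{3.2}$$
Call $y\in A$ *critical* if $|y-c|\le\rho$, $\nu_A(y)=0$, and $\nu_A\le0$ on $A$.

**Lemma 3.4.** *For a typical $F$, the function $\psi_y$ attains its infimum on $F(p)$ whenever $F(p)$ is proper and $y\in F(p)$ is critical.*

*Proof.* Fix $F$ and $0<\sigma<\rho/4$. Let $P'$ be the set of those $p$ for which $F(p)$ is proper and contains a point $y$ with
$$|y-c|\le\rho+\sigma,\qquad\nu_{F(p)}(y)\ge-23\sigma.$$
Take a $\sigma$-net $(p_i)$ of $P'$ and such points $y_i\in F(p_i)$. Put $Q_1=\{y_i\}$ and $T_1x=x-60\sigma\theta_{Q_1}(x)e$. Lemma 3.2, applied to $\operatorname{cl}T_1(F(\cdot))$ and $\Psi=\{\psi_{y_i}\}$, gives a finite set $Q_2$ and a map $T_2$. Let $T=T_2T_1$ and $G=\operatorname{cl}T(F(\cdot))$. Then $h_\infty(F,G)\le80\sigma\|e\|$.

Suppose that $h_\infty(H,G)<\sigma$ and that $y$ is a critical point of a proper value $A=H(p)$. Put $C=T(F(p))$. By (3.2),
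$$\nu_C\le3\sigma\quad\text{on }C. \tag{3.3}$$
If $b=Tx$ with $x\in F(p)$ and $d(x,Q_1)<2\sigma$, then $\chi(b)\ge2\rho-3\sigma>5\sigma$. By (3.2) and (3.3), every $w\in Y$ then satisfies
$$\psi_w(b)\ge\nu_C(w)-\nu_C(b)+5\sigma\ge\nu_C(w)+2\sigma.$$
So these points $b$ can be omitted from the infimum defining $\nu_C(w)$. All other points of $F(p)$ are lowered by at most $20\sigma e$. Hence
$$\nu_{F(p)}-20\sigma\le\nu_C\le\nu_{F(p)}. \tag{3.4}$$

Choose $x\in F(p)$ with $\|y-Tx\|<\sigma$. We claim that $d(x,Q_1)<2\sigma$. Suppose not. Then
$$\nu_{F(p)}(x)\ge\nu_C(x)\ge\nu_C(Tx)-20\sigma\ge-23\sigma.$$
Since also $|x-c|\le\rho+\sigma$, we get $p\in P'$. Take $i$ with $h(F(p),F(p_i))<\sigma$, and $x'\in F(p)$ with $\|x'-y_i\|<\sigma$. Then $\nu_{F(p)}(x')\ge-26\sigma$, and (3.4) yields
$$\nu_C(Tx')\ge\nu_C(x')+60\sigma\ge14\sigma.$$
This contradicts (3.3) and proves the claim.

It follows that $|y-y_i|<3\sigma$ for some $i$, so $\psi_y-\psi_{y_i}$ is within $3\sigma$ of a constant. Every $\sigma$-minimizer of $\psi_y$ on $A$ is therefore a $7\sigma$-minimizer of $\psi_{y_i}$, and lies in $Q_2+23\sigma\|e\|B$. As in Lemma 3.3(a), for a typical multifunction all the minimizing sequences concerned are totally bounded. The infima are thus attained. □

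*Proof of Theorem 3.1 when $\operatorname{int}K\ne\emptyset$.* Let $F$ satisfy (3.1), as well as the conclusion of Lemma 3.4 for all rational $\rho>0$ and all $c$ in a countable dense set. Assertion (iii) follows from (3.1).

Let $y_0\in\mathcal F(p_0)$, so that $A=F(p_0)$ is proper. Take any rational $\rho>0$, and choose $c$ in the dense set with $\|y_0-c\|\le\rho$. By efficiency, $\varphi(b-y_0)>0$ for $b\in A\setminus\{y_0\}$. Also $\chi(y_0)>0$. Thus $\psi_{y_0}>0$ on $A$.

If $\nu_A\le0$ on $A$, then $y_0$ is critical and $\psi_{y_0}$ does not attain its infimum $0$, contrary to Lemma 3.4. Hence $\nu_A(y)>0$ for some $y\in A$. Put $w=y+te$ with $0<t<\nu_A(y)$. For all $p$ in a neighborhood $U$ of $p_0$,
$$m_{F(p)}(w)<0<\nu_{F(p)}(w),\qquad h(F(p),A)<\rho.$$

Let $p\in U$. By (3.1), there is $z\in E_1(F(p)|K)$ with $z\le w$. Then $\chi(z)\ge\psi_w(z)>0$, so $z-y_0=v+\tau e$ for some $\tau\in\mathbb R$ and $\|v\|<4\rho$. Since $m_A(y_0)=m_{F(p)}(z)=0$, (2.1) gives
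$$\varphi(z-y_0)\ge m_{F(p)}(y_0)\ge-\rho,\qquad\varphi(y_0-z)\ge m_A(z)\ge-\rho.$$
Hence $|\tau|\le5\rho$ and $\|z-y_0\|\le9\rho\|e\|$. As $\rho$ is arbitrary, this proves (i), and the choice $p=p_0$ proves (ii). □

For an individual $F$, lower semicontinuity need not hold even at most parameters.

**Example 3.5.** Let $P=[0,1]$, $Y=\mathbb R^2$ and $K=\mathbb R^2_+$. Enumerate the rationals of $P$ as $(q_n)$, and put
$$F(p)=\{(0,0)\}\cup\{(-n,|p-q_n|)\mid n\ge1\}.$$
This multifunction is Lipschitz. The origin is efficient exactly when $p$ is irrational, so $\mathcal F$ is not lsc at any irrational parameter.

The exceptional set in Theorem 3.1 can be dense.

**Example 3.6.** Let $Y=c_0$, with its usual cone and unit vectors $e_n$, and let $P$ be a singleton. If $D$ is a maximal $3\eta$-separated subset of $A\in\mathcal C$, then $D-\eta\{e_1+\dots+e_n\mid n\ge1\}$ is closed and within $4\eta$ of $A$. It has no efficient point.

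## 4 K-local Domination Property of Typical Multifunctions

We turn to the other hypothesis of Theorem 2.2(b). The set $S=\{s\in K^*\mid\|s\|\le1\}$ is weak\* compact and weak\* metrizable. Two situations will be used here and in Sect. 5.

(N) *$S$ is not norm compact.* Then there are $s_k,f\in S$ and $\beta\in(0,1]$ with $s_k\to f$ weak\* and $\|s_k-f\|\ge\beta$. The sequence $g_k=(s_k-f)/\|s_k-f\|$ is weak\* null.

(C) *$S$ is norm compact and $\operatorname{int}K\ne\emptyset$.* By the Hahn–Banach theorem, $\varphi(x)=\max\{s(x)\mid s\in S,\ s(e)=1\}$. By the Arzelà–Ascoli theorem, every bounded set $X$ is totally bounded for the seminorm $\max_{s\in S}|s(x)|$. Hence the family $\{\varphi(\cdot-x)\mid x\in X\}$ is totally bounded for the uniform distance.

One of (N) and (C) holds whenever $K-K$ is dense in $Y$. This is clear if $\operatorname{int}K\ne\emptyset$. Otherwise, the sequence constructed in Case 1 of Sect. 3 shows that (N) holds.

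**Theorem 4.1.** *Suppose that $\operatorname{int}K\ne\emptyset$ or that $S$ is not norm compact. For a typical $F$, every nonempty bounded section of every value $F(p)$ meets $\mathcal F(p)$. Consequently:*

(i) *every bounded value of $F$ has* (DP);

(ii) (K-locDP) *holds uniformly around every $p_0$ with $\mathcal F(p_0)=E_1(F(p_0)|K)$.*

*Proof.* In situation (C), apply Lemma 3.3(a) to $X=nB$ for all $n$. If $F(p)\cap(y-K)$ is nonempty and bounded, then $-\infty<m_{F(p)}(y)\le0$. The minimizers of $\varphi(\cdot-y)$ on $F(p)$ form a nonempty compact subset of this section. Its efficient points belong to $\mathcal F(p)$.

In situation (N), let $F$ satisfy the conclusion of Proposition 2.5. Consider a bounded decreasing sequence $(x_n)$ in $F(p)$. Fix $\varepsilon>0$ and the corresponding $\gamma$. Since $f(x_n)$ converges, there is $n_0$ with $f(x_{n_0}-x_n)\le\beta\gamma/2$ for $n\ge n_0$. Choose $k_0$ with $(s_k-f)(x_{n_0})\le\beta\gamma/2$ for $k\ge k_0$. For these $k$ and $n$,
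$$(s_k-f)(x_n)\le s_k(x_{n_0})-f(x_n)\le\beta\gamma,$$
so $g_k(x_n)\le\gamma$. Hence $\{x_n\}$ is totally bounded, and any cluster point is a lower bound of the sequence.

A chain in a bounded section has a countable dense subset $\{c_n\}$. Put $x_n=\min\{c_1,\dots,c_n\}$. Since $K$ is closed, a cluster point of $(x_n)$ lies in the section and bounds the whole chain from below. Zorn's lemma now gives an efficient point in the section.

Assertion (i) is immediate. For (ii), let $y_0\in E_1(F(p_0)|K)$, and choose $\delta>0$ such that $F(p_0)\cap(y_0+2\delta B-K)$ is bounded. If $h(F(p),F(p_0))<\delta$, then $F(p)\cap(y_0+\delta B-K)$ is bounded. It contains the section of $F(p)$ at each of its points, so it lies in $\mathcal F(p)+K$. □

For these cones, a typical bounded-valued $F$ thus satisfies the hypotheses of Theorem 2.2(b) at all parameters simultaneously. Theorem 4.1 does not cover cones with empty interior and norm compact $S$, although Theorem 3.1 does.

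## 5 Local Containment Property and the Containment Property

In this section $\operatorname{int}K\ne\emptyset$. We begin with two lemmas.

**Lemma 5.1.** *If $\mathcal O$ is open and dense in $\mathcal C$ and $p_0\in P$, then $\{F\mid F(p_0)\in\mathcal O\}$ is open and dense in $\mathcal M$.*

*Proof.* Openness is clear. Given $F$ and $\eta>0$, choose $C\in\mathcal O$ with $h(C,F(p_0))<\eta$. For $t=\min\{3,\,3h(F(p),F(p_0))/\eta\}$, let $G(p)$ be the closure of
$$\begin{cases}C+2\eta tB&\text{if }0\le t\le1,\\ (C+2\eta(2-t)B)\cup(F(p)+2\eta(t-1)B)&\text{if }1\le t\le2,\\ F(p)+2\eta(3-t)B&\text{if }2\le t\le3.\end{cases}$$
The formulas agree at $t=1$ and $t=2$, because $h(C,F(p))<2\eta$ when $t\le2$. Thus $G\in\mathcal M$, $G(p_0)=C$ and $h_\infty(F,G)\le4\eta$. □

The selection step in the next proof is the argument of Chvátal and Lovász [4] for finite directed graphs. Lemma 2.4 makes it available for noncompact sets.

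**Lemma 5.2.** *Let $X\subset Y$ be bounded and $\eta>0$. There are $\delta_0\in(0,\eta]$ and $N\subset X+\eta B$ such that $m_N\le\eta$ on $X$, and $\varphi(z'-z)\ge\delta_0$ for all distinct $z,z'\in N$.*

*Proof.* We may assume $X\ne\emptyset$. Write $z\to z'$ if $z\ne z'$ and $\varphi(z'-z)<\delta_0$. We first find $\delta_0\le\eta/8$ and a finite or infinite list of distinct points $z_n\in X+\eta B$ with two properties:

- each $x\in X$ satisfies $\varphi(z_n-x)\le3\eta/4$ for some $n$;
- there is no infinite path $z_{n_1}\to z_{n_2}\to\cdots$ with increasing indices.

In situation (C), a finite list in $X$ and $\delta_0=\eta/8$ will do. In situation (N), apply Lemma 2.4 to a dense sequence in $X$, and put $\delta_0=\beta\eta/(8\|e\|)$. The first property is clear. If $m<n$ and $z_m\to z_n$, then
$$s_{k_n}(z_n-z_m)\le\delta_0\|e\|=\beta\eta/8,\qquad(s_{k_n}-f)(z_n-z_m)\ge\beta\eta/4.$$
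Hence $f(z_n)\le f(z_m)-\beta\eta/8$. Since the list is bounded, the second property follows.

Now go through the list in order, retaining $z_n$ unless it has an arrow to a point already retained. Arrows between retained points increase the index, so there is no infinite path among these points. By well-founded recursion, define $N$ by letting a retained point belong to $N$ exactly when it has no arrow to a point of $N$.

There are no arrows within $N$, and every $z_n$ reaches $N$ in at most two steps. Thus $m_N\le3\eta/4+2\delta_0\le\eta$ on $X$. □

**Theorem 5.3.** *Let $\operatorname{int}K\ne\emptyset$ and $p_0\in P$. For a typical $F$:*

(i) $\mathcal F(p_0)=E_1(F(p_0)|K)$, *and both* (locCP) *and* (K-locDP) *hold uniformly around $p_0$;*

(ii) *if $F(p_0)$ is bounded, then* (CP) *holds uniformly around $p_0$, and $h(\mathcal F(p),\mathcal F(p_0))\to0$ as $p\to p_0$.*

*If $P$ is separable, a typical $F$ has these properties at all $p_0$ in a dense $G_\delta$ subset of $P$.*

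*Proof.* Let $\mathcal O_n$ consist of those $A\in\mathcal C$ for which some $\delta\in(0,1/n]$ has the following property. Whenever $A'\in\mathcal C$, $h(A,A')<\delta$, $y\in A'\cap nB$ and $m_{A'}(y)\ge-\delta$, one has
$$\{a\in A'\mid\varphi(a-y)\le\delta\}\subset y+n^{-1}B. \tag{5.1}$$
The property persists when $\delta$ decreases, so $\mathcal O_n$ is open.

To prove that $\mathcal O_n$ is dense, take $A\in\mathcal C$ and $\eta>0$. Put $A_1=A\setminus(n+1)B$ and $X=\{a\in A\mid m_{A_1}(a)>2\eta\}$, where $m_\emptyset=+\infty$. Then $X\subset(n+1)B$. With $N$ and $\delta_0$ from Lemma 5.2, let
$$C_0=A_1\cup N,\qquad C=C_0\cup(A+3\eta e).$$
We have $h(A,C)\le3\eta\|e\|$. Since $m_{C_0}\le2\eta$ on $A$, we also have $m_{C_0}\le-\eta$ on $A+3\eta e$.

If $z\in N$, then $m_{A_1}(z)\ge\eta$, so $m_{C_0}(z)=0$. By (2.1), $\varphi(b-z)\ge\eta$ for $b\in A+3\eta e$. Altogether,
$$\varphi(b-z)\ge\delta_0\qquad\forall z\in N,\ \forall b\in C\setminus\{z\}. \tag{5.2}$$

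Let $\delta=\frac14\min\{\delta_0,1/n\}$ and $h(A',C)<\delta$. Suppose that $y\in A'\cap nB$ and $m_{A'}(y)\ge-\delta$. Choose $z\in C$ within $\delta$ of $y$. Then $\|z\|\le n+1$ and $m_C(z)\ge-3\delta>-\eta$, so $z\in N$. Let $a\in A'$ satisfy $\varphi(a-y)\le\delta$, and choose $b\in C$ within $\delta$ of $a$. Then $\varphi(b-z)\le3\delta<\delta_0$, so $b=z$ by (5.2), and $\|a-y\|\le2\delta$. Hence $\operatorname{cl}C\in\mathcal O_n$.

By Lemma 5.1, a typical $F$ satisfies $F(p_0)\in\bigcap_n\mathcal O_n$, as well as (3.1) and the conclusions of Theorem 4.1. Fix such an $F$. If $F(p_0)$ is not proper, it is unbounded and has no efficient point, and there is nothing to prove. Assume that it is proper.

Since $m_{F(p_0)}=0$ on $\mathcal F(p_0)$, (5.1) shows that every efficient point of $F(p_0)$ is strictly efficient. Theorem 4.1(ii) then gives (K-locDP).

Fix $n$ and the corresponding $\delta$, and put $U=\{p\mid h(F(p),F(p_0))<\delta/8\}$. Let $p\in U$ and $y\in F(p)\cap nB$. If $m_{F(p)}(y)<-\delta$, then $y+\delta B\subset\mathcal F(p)+K$ by (3.1). Otherwise, (3.1) provides $z\in\mathcal F(p)$ with $z\le y+\delta e$, and $\|z-y\|\le1/n$ by (5.1). Therefore
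$$[(F(p)\cap nB)\setminus(\mathcal F(p)+n^{-1}B)]+\delta B\subset\mathcal F(p)+K\quad\forall p\in U.$$
As $n$ is arbitrary, (locCP) holds uniformly around $p_0$ with $V_0=B$. If $F(p_0)$ is bounded, so does (CP).

Next let $p,p'\in U$ and $y\in\mathcal F(p)\cap nB$. Since $m_{F(p')}(y)<\delta/4$, (3.1) provides $z\in\mathcal F(p')$ with $z\le y+\frac\delta4e$. Choose $a\in F(p)$ within $\delta/4$ of $z$. Then $\varphi(a-y)\le\delta$, and (5.1) gives $\|z-y\|\le2/n$. This completes (ii).

Finally, if $P$ is separable, apply Lemma 5.1 at each point of a countable dense subset of $P$. For a typical $F$, the $G_\delta$ set $\{p\mid F(p)\in\bigcap_n\mathcal O_n\}$ is then dense. □

Boundedness cannot be dropped from Theorem 5.3(ii) for any cone with interior points in dimension at least two. Let $A_0=\{\varphi=0\}$ be the boundary of $-K$, and put $\mathcal U=\{A\in\mathcal C\mid h(A,A_0)<1\}$.

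**Theorem 5.4.** *Let $\operatorname{int}K\ne\emptyset$, $\dim Y\ge2$ and $p_0\in P$. The members of $\mathcal U$ with* (CP) *form a set of the first category. A typical member $F$ of the nonempty open set $\{F\mid F(p_0)\in\mathcal U\}$ has $\mathcal F(p_0)\ne\emptyset$ and satisfies* (locCP) *uniformly around $p_0$, while $F(p_0)$ fails* (CP).

*Proof.* On each $A\in\mathcal U$ we have $-1\le\varphi\le1$. Hence $A$ is proper and $A\cap\mathbb Re$ is bounded.

*Claim.* For $A\in\mathcal U$ and $0<\sigma<1$, there is $a\in A$ with $m_A(a)>-\sigma$ such that every $z\in A\cap(a+2B)$ admits a $z'\in A\setminus(a+3B)$ with $\varphi(z'-z)<\sigma$.

Suppose not. Let $\Sigma$ be the set of $z\in A$ for which $\{z'\in A\mid\varphi(z'-z)<\sigma\}$ is bounded. Then $\Sigma$ meets $a+2B$ whenever $a\in A$ and $m_A(a)>-\sigma$.

For $x\in A_0$, choose $a\in A$ with $\varphi(a-x)<m_A(x)+\sigma\le2$. By (2.1), $m_A(a)>-\sigma$. Hence some $z\in\Sigma$ satisfies $\varphi(z-x)\le4$.

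Now let $x\in A_0\setminus\{0\}$; such points exist because $\dim Y\ge2$. For $t\ge1$, choose $z_t\in\Sigma$ with $\varphi(z_t-tx)\le4$. Pointedness of $K$ gives $\varphi(-x)>0$, so
$$\|z_t\|\ge\varphi(-z_t)\ge t\varphi(-x)-4\to\infty.$$
In particular, $z_t$ belongs to $\Sigma'=\Sigma\setminus\mathbb Re$ for large $t$, and $\Sigma'\ne\emptyset$.

Pick $z\in\Sigma'$ with $\varphi(z)>\sup_{\Sigma'}\varphi-\sigma/2$, and apply the preceding construction to $x=z-\varphi(z)e$. From $z_t-x=\frac1t(z_t-tx)+(1-\frac1t)z_t$ we obtain, for large $t$,
$$\varphi(z_t-z)=\varphi(z_t-x)-\varphi(z)\le\frac4t+\Big(1-\frac1t\Big)\varphi(z_t)-\varphi(z)\le\frac5t+\frac\sigma2<\sigma.$$
Since $\|z_t\|\to\infty$, this contradicts $z\in\Sigma$. The claim is proved.

Let $\mathcal Z_j$ consist of those $A\in\mathcal U$ in which every point $a$ with $m_A(a)>-1/j$ belongs to $E(A|K)+B$. Taking $W=B$ in Definition 2.1(i), we see that each member of $\mathcal U$ with (CP) lies in some $\mathcal Z_j$. We show that $\mathcal Z_j$ is nowhere dense.

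Let $A\in\mathcal U$, and let $\sigma>0$ satisfy $7\sigma<1/j$ and $4\sigma\|e\|<1$. With $a$ from the claim, put
$$C=[A\cap(a+3B)]\cup[(A\setminus(a+3B))-4\sigma e].$$
Then $h(A,C)\le4\sigma\|e\|$. Suppose that $h(A',C)<\sigma$, and choose $a'\in A'$ within $\sigma$ of $a$. We have $m_{A'}(a')\ge m_A(a)-6\sigma>-1/j$.

Any $y\in A'\cap(a'+B)$ is within $\sigma$ of a point $z\in C$ with $\|z-a\|<2$. The shifted part of $C$ misses $a+2B$, so $z\in A\cap(a+2B)$. The claim gives $m_C(z)<-3\sigma$. Hence $m_{A'}(y)<-\sigma$, and $y$ is not efficient in $A'$. Thus $A'\notin\mathcal Z_j$. Since $\sigma$ can be arbitrarily small, $\mathcal Z_j$ is nowhere dense.

The second assertion follows from the first, together with Lemma 5.1, Theorem 3.1(iii) and Theorem 5.3(i). □

Let us compare Theorem 2.2(a) with Bednarczuk's result [1, Theorem 4], which assumes (CP) uniformly around $p_0$. For cones with interior points, both theorems apply to a typical bounded-valued multifunction. On the whole of $\mathcal M$, with $\dim Y\ge2$, only the local theorem applies typically. So the difference observed in [3, Example 3.5] occurs on a set of the second category, for every such cone.

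## References

[1] E.M. Bednarczuk, Berge-type theorems for vector optimization problems, *Optimization* 32 (1995) 373–384.

[2] E.M. Bednarczuk, A note on lower semicontinuity of minimal points, *Nonlinear Anal.* 50 (2002) 285–297.

[3] T.D. Chuong, J.-C. Yao and N.D. Yen, Further results on the lower semicontinuity of efficient point multifunctions, *Pac. J. Optim.* 6 (2010) 405–422.

[4] V. Chvátal and L. Lovász, Every directed graph has a semi-kernel, in *Hypergraph Seminar*, Lecture Notes in Math. 411, Springer, Berlin, 1974, p. 175.

[5] D. Curtis and N.T. Nhu, Hyperspaces of finite subsets which are homeomorphic to $\aleph_0$-dimensional linear metric spaces, *Topology Appl.* 19 (1985) 251–260.

[6] A. Daniilidis, C.A. De Bernardi and E. Miglierina, ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509 (2024).

[7] R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, *J. Funct. Anal.* 111 (1993) 197–212.

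[8] R. Deville and A. Procházka, A parametric variational principle and residuality, *J. Funct. Anal.* 256 (2009) 3568–3587.

[9] C. Finet, L. Quarta and C. Troestler, Vector-valued variational principles, *Nonlinear Anal.* 52 (2003) 197–218.

[10] M.K. Fort, Points of continuity of semi-continuous functions, *Publ. Math. Debrecen* 2 (1951) 100–102.

[11] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* 67 (1990) 297–320.

[12] P.S. Kenderov and R.E. Lucchetti, Generic well posedness of supinf problems, *Bull. Austral. Math. Soc.* 54 (1996) 5–25.

[13] M. Rocca, Genericity of well-posed vector optimization problems, arXiv:2106.00361 (2021).

[14] S.W. Xiang and Y.H. Zhou, Continuity properties of solutions of vector optimization, *Nonlinear Anal.* 64 (2006) 2496–2506.

[15] J. Yu, Essential weak efficient solution in multiobjective optimization problems, *J. Math. Anal. Appl.* 166 (1992) 230–235.
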